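# A Sharp Functional Bahadur Representation for Right-Censored Data Using Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the exact size of the remainder in the functional Bahadur representation of the penalized likelihood estimator of a log-hazard function. We assume independent censoring, a continuous log-hazard, a positive probability of being at risk at the end of the study, and a nonrandom bandwidth $h\to0$. For smoothing splines of any order with $nh\to\infty$, the norm of the remainder is asymptotic to a deterministic sequence of order $(nh)^{-1}$ plus a squared-bias term. The condition $nh\to\infty$ is necessary for the remainder to vanish, and the limiting constant is explicit when the bias term is negligible. The result on the order extends to penalized B-splines under a mesh condition. As an application, for a log-hazard in the $m$th-order Sobolev space, with $nh\to\infty$ and $nh^{2m+1}=O(1)$, the global smoothing-spline likelihood ratio test has its Wilks limit if and only if $nh^{3/2}\to\infty$.

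*Key words and phrases:* Functional Bahadur representation; Local energy estimate; Penalized likelihood; Right-censored data; Smoothing splines; Wilks phenomenon.

## 1. Introduction

The hazard rate describes how the risk of an event changes over time, and it can be estimated from right-censored data without a parametric model. A standard method maximizes the log-likelihood of the log-hazard minus a roughness penalty (O'Sullivan, 1988). Convergence rates for estimators of this kind are given by Cox and O'Sullivan (1990) and Huang and Su (2021). Because the estimator is nonlinear in the data, inference also requires a linear approximation with a controlled error.

Shang and Cheng (2013) developed such an approximation, the functional Bahadur representation (FBR), for smoothing-spline regression. Hao, Lin, and Zhao (2020), hereafter HLZ, carried it over to the log-hazard. Let $m$ be the penalty order, $\lambda$ the smoothing parameter, and $h=\lambda^{1/(2m)}$. Theorem 2 of HLZ assumes, among other things, that $nh^2/\log\log n\to\infty$. Apart from terms due to the knots, it bounds the remainder by
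$$
h^{-1/2}\{(nh)^{-1}+h^{2m}\}+h^{-(6m-1)/(4m)}n^{-1/2}(\log\log n)^{1/2}\{(nh)^{-1/2}+h^m\}.\tag{1.1}
$$
FBRs have since been obtained for the functional Cox model and for current status data (Hao et al., 2021, 2022).

Restrictions of the type $nh^2\to\infty$ persist in recent general theory. Cattaneo, Feng, and Shigida (2024) obtain rate-optimal uniform representations for unpenalized partitioning-based M-estimators. For connected bases such as splines, they require the squared dimension to be $o(n)$, up to logarithms. The expansions of Spokoiny (2026) for penalized likelihood require the effective dimension times the square of a normalized third derivative to be small. Here these two factors have orders $h^{-1}$ and $(nh)^{-1}$. None of these results gives the exact size of the remainder for the log-hazard estimator.

We show that, for smoothing splines under condition (C1) below and with $h\to0$, the FBR holds precisely when $nh\to\infty$. The remainder then has exact order $(nh)^{-1}+\beta_n$, where $\beta_n$ measures the squared bias. For example, if $m=2$, $h\asymp n^{-1/5}$, and the second derivative of the log-hazard is in $L_4$, the true order is $n^{-4/5}$, whereas (1.1) is $n^{-5/8}(\log\log n)^{1/2}$. We also identify the second-order term, and use it to find the bandwidth threshold for the global likelihood ratio test (LRT).

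When $nh$ grows slowly, the estimator is not uniformly consistent, so the likelihood cannot be expanded uniformly. Our main tool is a deterministic inequality that bounds the error near a point by the noise near that point, however large the noise is. Its proof borrows the hole-filling argument of Widman (1971) and the stopping-time decomposition of Calderón and Zygmund (1952). For least-squares splines, locality goes back to Silverman (1984), Nychka (1995), and Eggermont and LaRiccia (2006).

Section 2 gives the setting, Section 3 the FBR and its sharpness, and Section 4 the tests. Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation and Methodology

Let $Y$ be the minimum of a survival time $T$ and a censoring time, and let $\Delta=1\{Y=T\}$. We observe $n$ independent copies $(Y_i,\Delta_i)$ over the study period $\mathbb I=[0,1]$. Write $e^{g_0}$ for the hazard of $T$, and put
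$$
S(t)=P(Y\ge t),\qquad S_n(t)=\frac1n\sum_{i=1}^n1\{Y_i\ge t\},\qquad w=e^{g_0}S.
$$
Let $N_i(t)=\Delta_i1\{Y_i\le t\}$, and define the martingales $M_i(t)=N_i(t)-\int_0^t1\{Y_i\ge s\}e^{g_0(s)}ds$. Their averages over $i$ are $\bar N$ and $\bar M$.

Fix an integer $m\ge1$. Let $\mathcal H^m$ be the $L_2$ Sobolev space of order $m$ on $\mathbb I$, and let $J(u,v)=\int u^{(m)}v^{(m)}$. The estimator $\hat g_{n,\lambda}$ maximizes
$$
l_{n,\lambda}(g)=\int_{\mathbb I} g\,d\bar N-\int_{\mathbb I} e^gS_n-\frac\lambda2J(g,g)
$$
over a subspace $\Psi\subset\mathcal H^m$, where $\lambda=h^{2m}>0$ is nonrandom. We use the following conditions.

**(C1)** The law of the data does not depend on $n$, the censoring time is independent of $T$, $g_0$ is continuous on $\mathbb I$, and $S(1)>0$.

**(C2)** Either $\Psi=\mathcal H^m$, in which case we set $\delta=0$, or $\Psi$ is the space of splines of a fixed order $k\ge m+1$ with simple, nonrandom interior knots. In the second case, the largest and smallest knot spacings $\delta$ and $\delta_-$ satisfy $\delta\le A\max(h,\delta_-)$ for a fixed $A\ge1$.

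**(C3)** The effective bandwidth $\bar h=\max(h,\delta)$ satisfies $\bar h\to0$ and $n\bar h/\log(e\bar h/h)\to\infty$.

Thus the knots are arbitrary when $\delta=O(h)$, and quasi-uniform otherwise. The last requirement in (C3) follows from $nh\to\infty$, and is equivalent to it when $\delta=O(h)$.

The letters $c,C$ denote positive constants that do not depend on $n$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. Inequalities are asserted for large $n$.

### 2.2 Reproducing Kernel Hilbert Space

As in Shang and Cheng (2013) and HLZ, define
$$
V(u,v)=\int uvw,\qquad \langle u,v\rangle_\lambda=V(u,v)+\lambda J(u,v),
$$
with norm $\|\cdot\|_\lambda$. Let $K$ be the reproducing kernel of $\Psi$ for this inner product, and $K_t=K(t,\cdot)$. The operator $\mathcal Kf=\int K_sf(s)w(s)\,ds$ satisfies $\langle\mathcal Kf,v\rangle_\lambda=V(f,v)$ for $v\in\Psi$. The bias, the stochastic term, and the remainder are
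$$
b=\mathcal Kg_0-g_0,\qquad Z=\int K_t\,d\bar M(t),\qquad R=\hat g_{n,\lambda}-g_0-b-Z.
$$
If $\Psi=\mathcal H^m$ and $g_0\in\mathcal H^m$, then in the notation of HLZ, $b=-W_\lambda g_0$ and $b+Z=\mathcal S_{n,\lambda}(g_0)$, so $R$ is their remainder. Note that $R\in\Psi$ even if $g_0$ is merely continuous.

**Proposition 1.** *Assume (C1), (C2), and $\bar h\to0$.*

*(a) Uniformly in $s,t\in\mathbb I$, $|K(s,t)|\le C\bar h^{-1}e^{-c|s-t|/\bar h}$ and $V(K_t,K_t)\asymp K(t,t)\asymp\bar h^{-1}$.*

*(b) We have $\|b\|_\infty\to0$. If $g_0\in\mathcal H^m$, then $\|b\|_\infty=o(\bar h^{m-1/2})$ and $\|b\|_p\le C\bar h^m\|g_0^{(m)}\|_p$ for $2\le p\le\infty$.*

## 3. The FBR

The bias enters the remainder through local averages of its square. Define
$$
\beta_n=\Big[\int_{\mathbb I}\Big\{\frac1{\bar h}\int_{s\in\mathbb I,\,|s-t|\le\bar h}b(s)^2ds\Big\}^2dt\Big]^{1/2},\qquad r_n=\frac1{n\bar h}+\beta_n .
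$$
Then $\beta_n\le2\|b\|_4^2\le 2\|b\|_\infty\|b\|_2$. Hence $\beta_n=o(\bar h^{2m-1/2})$ if $g_0\in\mathcal H^m$, and $\beta_n=O(\bar h^{2m})$ if also $g_0^{(m)}\in L_4$.

**Theorem 1.** *(Sharp FBR). Assume (C1)–(C3). With probability at least $1-Ce^{-cn}$, the estimator exists and is unique. Moreover:*

*(i) $\|R+\tfrac12\mathcal K\{(b+Z)^2\}\|_\lambda=o_p(r_n)$.*

*(ii) The deterministic sequence $\alpha_n^*=\tfrac12[E\|\mathcal K\{(b+Z)^2\}\|_\lambda^2]^{1/2}$ satisfies*
$$
\frac{\|R\|_\lambda}{\alpha_n^*}\xrightarrow{p}1,\qquad \alpha_n^*\asymp\frac1{n\bar h}+\beta_n .
$$

*(iii) For any nonrandom $t_n\in\mathbb I$, $R(t_n)=O_p\{(n\bar h)^{-1}+\|b\|_\infty^2\}$.*

*(iv) If also $n\bar h/\log(1/\bar h)\to\infty$, then $\|R\|_\infty=O_p\{\log(1/\bar h)/(n\bar h)+\|b\|_\infty^2\}$.*

In particular, the remainder is of smaller order than $(n\bar h)^{-1/2}+\|b\|_2$, the root mean squared size of the linear term in $L_2$.

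**Remark 1.** HLZ maximize over a spline space but linearize with the kernel of $\mathcal H^m$. For $g_0\in\mathcal H^m$, our $g_0+b+Z$ is the orthogonal projection of their $g_0+\mathcal S_{n,\lambda}(g_0)$ on $\Psi$. Therefore
$$
\|\hat g_{n,\lambda}-g_0-\mathcal S_{n,\lambda}(g_0)\|_\lambda^2=\|R\|_\lambda^2+\operatorname{dist}_\lambda^2\{g_0+\mathcal S_{n,\lambda}(g_0),\Psi\}.
$$
The last term can dominate. For constant $g_0$ it equals $\|Z^\circ\|_\lambda^2-\|Z\|_\lambda^2$, where $Z^\circ$ is the stochastic term for $\mathcal H^m$, and $E\|Z\|_\lambda^2\le\dim\Psi/n$. If $nh\to\infty$, Proposition 1 and (A.11) show that $V(Z^\circ,Z^\circ)$ has mean of order $(nh)^{-1}$ and second moment $O\{(nh)^{-2}\}$. By the Paley–Zygmund inequality, the distance is then not $o_p\{(nh)^{-1/2}\}$ when $\dim\Psi=o(1/h)$. This happens for $m=2$, $h=n^{-1/4}$, and about $n^{1/5}$ knots, a choice allowed by their rate conditions. With so few knots, the FBR has to be stated with the kernel of $\Psi$.

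For smoothing splines, the constant can be computed. Put
$$
\kappa_j(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\cos(xy)}{(1+y^{2m})^j}\,dy\quad(j=1,2),\qquad\Gamma=\int_{\mathbb I}w^{1/m-1}.
$$

**Theorem 2.** *(Exact Constant). Assume (C1), $\Psi=\mathcal H^m$, $h\to0$, $nh\to\infty$, and $nh\beta_n\to0$. Then*
$$
(nh)^2\|R\|_\lambda^2\xrightarrow{p}\frac\Gamma4\Big\{\kappa_2(0)^2+2\int_{\mathbb R}\kappa_1\kappa_2^2\Big\}.
$$
*For $m=1$, the limit is $61/1728$, whatever the survival and censoring distributions.*

The next theorem shows that the bandwidth conditions cannot be weakened.

**Theorem 3.** *(Necessity). Assume (C1), $\Psi=\mathcal H^m$, and $h\to0$. If $nh=O(1)$, there is a $c>0$ such that $P(\hat g_{n,\lambda}\text{ exists and }\|R\|_\lambda\le c)\to0$. If $nh=O\{\log(1/h)\}$, the same holds for $\|R\|_\infty$. Consequently,*
$$
\|R\|_\lambda\xrightarrow{p}0\iff nh\to\infty,\qquad \|R\|_\infty\xrightarrow{p}0\iff \frac{nh}{\log(1/h)}\to\infty .
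$$

**Corollary 1.** *Assume (C1)–(C3) and $n\bar h\|b\|_\infty^4\to0$. Then, for every $t_0\in\mathbb I$,*
$$
\{n/V(K_{t_0},K_{t_0})\}^{1/2}\{\hat g_{n,\lambda}(t_0)-g_0(t_0)-b(t_0)\}\xrightarrow{d}N(0,1).
$$

**Remark 2.** The bias condition holds if $g_0\in\mathcal H^m$ and $n\bar h^{4m-1}=O(1)$. Theorem 3 of HLZ assumes $nh^{4m-1}\to0$, and also needs $nh^3\to\infty$ and $m>(3+\sqrt5)/4$.

## 4. The LRT

### 4.1 Local LRT

To test $H_0:g_0(t_0)=\omega_0$, let
$$
\mathrm{LRT}_{n,\lambda}=\max_{g\in\Psi,\ g(t_0)=\omega_0}l_{n,\lambda}(g)-l_{n,\lambda}(\hat g_{n,\lambda}),\qquad c_n=\frac{V(K_{t_0},K_{t_0})}{K(t_0,t_0)}.
$$

**Theorem 4.** *(Local LRT). Assume (C1)–(C3) and $n\bar h\|b\|_\infty^2\to0$. Under $H_0$, $-2n\,\mathrm{LRT}_{n,\lambda}/c_n\xrightarrow{d}\chi_1^2$.*

**Remark 3.** The bias condition holds if $g_0\in\mathcal H^m$ and $n\bar h^{2m}=O(1)$. Theorem 5 of HLZ needs $nh^4\to\infty$ and $m>(5+\sqrt{21})/4$, which excludes cubic smoothing splines. Theorem 4 covers every $m\ge1$.

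### 4.2 Global LRT

Let $\Psi=\mathcal H^m$, and consider the simple hypothesis that the log-hazard is $g_0$. Define $\mathrm{PLRT}_{n,\lambda}=l_{n,\lambda}(g_0)-l_{n,\lambda}(\hat g_{n,\lambda})$ and
$$
d_1=\int K(t,t)w(t)\,dt,\qquad d_2=\int V(K_t,K_t)w(t)\,dt,\qquad B_m=\frac12\int_{\mathbb R}\kappa_1\kappa_2^2-\frac13\int_{\mathbb R}\kappa_1^3 .
$$
Both $d_1$ and $d_2$ have order $1/h$.

**Theorem 5.** *(Global LRT). Assume (C1), $\Psi=\mathcal H^m$, $g_0\in\mathcal H^m$, $nh\to\infty$, and $nh^{2m+1}=O(1)$. Then*
$$
-2n\,\mathrm{PLRT}_{n,\lambda}=n\|b\|_\lambda^2+d_1+\frac{B_m\Gamma+o_p(1)}{nh^2}+(2d_2)^{1/2}\Xi_n,\qquad\Xi_n\xrightarrow{d}N(0,1).
$$
*Here $B_1<0$, and $B_m>0$ for $m\ge2$. Hence*
$$
(2d_2)^{-1/2}\big(-2n\,\mathrm{PLRT}_{n,\lambda}-n\|b\|_\lambda^2-d_1\big)\xrightarrow{d}N(0,1)\iff nh^{3/2}\to\infty .
$$

**Remark 4.** Theorem 6 of HLZ states this normal limit under $nh^3\to\infty$. The exponent $3/2$ is the one found by Portnoy (1988) for unpenalized exponential families of growing dimension.

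## 5. Conclusion

The smoothing-spline estimator of a log-hazard is asymptotically linear as soon as the expected number of events per bandwidth diverges. Its remainder is, to first order, minus one half of the smoothed square of the linear term. The explicit constants and the necessity results concern $\Psi=\mathcal H^m$, and Theorem 1(iv) is an upper bound only. We have not treated data-driven smoothing parameters or the case $S(1)=0$.

## Appendix

Throughout, $\nu=n\bar h$, $\eta=\|S_n-S\|_\infty$, and $\varphi(x)=e^x-1-x$. We use the elementary bounds
$$
\varphi(-|x|)\le\min\{\varphi(x),x^2/2\},\qquad |x|\le3\{\varphi(-|x|)+\varphi(-|x|)^{1/2}\},\qquad|e^x-1|\le\varphi(x)+|x|.\tag{A.1}
$$

### A.1 Local norms and the kernel

Set $k=m+1$ if $\Psi=\mathcal H^m$. Let $L$ be the power of two with $2\bar h\le(4kL)^{-1}<4\bar h$. Let $y_i$ be a knot nearest to $i/(4kL)$, or that point itself if $\Psi=\mathcal H^m$. These *coarse knots* have spacings in $[\bar h,5\bar h]$. With $x_j=y_{4kj}$, define the *cells* $I_1=[0,x_1]$ and $I_j=(x_{j-1},x_j]$ for $2\le j\le L$. Put
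$$
[f]_j=\frac1{\bar h}\int_{I_j}|f|,\qquad |v|_j^2=[v^2+\bar h^{2m}(v^{(m)})^2]_j,\qquad e_j(v)=[\varphi(v)+\lambda(v^{(m)})^2]_j .
$$
Define $e_j^-(v)$ like $e_j(v)$, with $\varphi(-|v|)$ in place of $\varphi(v)$. Then $e_j^-(v)\le\min\{e_j(v),|v|_j^2\}$.

On any interval $D$, the rescaled Sobolev inequality reads
$$
\sup_D|v|+\int_D|v'|\le C\Big\{|D|^{-1}\int_D|v|+|D|^{m-1/2}\|v^{(m)}\|_{L_2(D)}\Big\}.\tag{A.2}
$$
For $v\in\Psi$, we have $|v|_j\le C\{[v]_j+[\lambda(v^{(m)})^2]_j^{1/2}\}$. If $\delta\le Ah$, this follows from (A.2). Otherwise, $I_j$ is a union of knot intervals with lengths in $[\bar h/A,\bar h]$, and it follows from the equivalence of norms on polynomials. Consequently, for $v\in\Psi$,
$$
\begin{gathered}
|v|_j^2\asymp[wv^2+\lambda(v^{(m)})^2]_j,\\
\sup_{I_j}|v|+\int_{I_j}|v'|\le C|v|_j\le C\{e_j^-(v)^{1/2}+e_j^-(v)\}.
\end{gathered}\tag{A.3}
$$

**Lemma 1.** *Assume (C2), and fix $j$.*

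*(a) There is a $\chi_j\in\Psi$ with $0\le\chi_j\le1$ and $\max_i|\chi_j|_i\le C$ that equals one on $I_j$ and vanishes outside $I_{j-1}\cup I_j\cup I_{j+1}$.*

*(b) For each $u\in\Psi$, there is a $u^{[j]}\in\Psi$ that equals $u$ to the left of $I_j$, vanishes to the right of $I_j$, and satisfies $|u^{[j]}|_j\le C|u|_j$.*

*Proof.* For $\mathcal H^m$, use smooth cutoff functions. For splines, let $\chi_j$ be the sum of the order-$k$ B-splines on the coarse knots that do not vanish identically on $I_j$. This proves (a).

For (b), we use de Boor's inequality (Schumaker, 1981, Theorem 4.41). For arbitrary knots, the coefficients of a spline $s=\sum c_iB_i$ of order at most $k$, in the B-spline basis that sums to one, satisfy $c_i^2|\operatorname{supp}B_i|\le C_k\int_{\operatorname{supp}B_i}s^2$.

Let $y$ be the midpoint of $I_j$. Expand $u^{(m)}$ in B-splines of order $k-m$ on the original knots, and let $s$ be the sum of the terms whose supports begin to the left of $y$. At most $k$ of these terms are nonzero to the right of $y$, and their supports lie in $[y-k\bar h,y+k\bar h]\subset I_j$. Thus $\|s\|_{L_2(I_j)}\le C\|u^{(m)}\|_{L_2(I_j)}$.

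Let $v\in\Psi$ satisfy $v^{(m)}=s$ and $v=u$ on $[0,y]$. Then $|v|_j\le C|u|_j$, and on $[x_j-k\bar h,1]$ the function $v$ equals a polynomial $p$ of degree less than $m$. Expand $p$ in the coarse B-splines, and let $p_1$ be the sum of the terms that do not vanish identically to the right of $I_j$. Then $p_1=p$ there, and $p_1=0$ to the left of $I_j$. De Boor's inequality and the equivalence of norms on polynomials give $|p_1|_j\le C|v|_j$. Take $u^{[j]}=v-p_1$. ∎

**Proof of Proposition 1.** Let $t\in I_i$. Since $K(t,t)=\sup_{v\in\Psi}v(t)^2/\|v\|_\lambda^2$, (A.3) and the choice $v=\chi_i$ give $K(t,t)\asymp\bar h^{-1}$. Hence $\sum_l|K_t|_l^2\le C\bar h^{-2}$.

For $j>i$, the function $K_t-K_t^{[j]}$ vanishes at $t$, and so is orthogonal to $K_t$. This yields $\sum_{l>j}|K_t|_l^2\le C|K_t|_j^2$, so the tail sums decrease geometrically. For $j<i$, use $K_t^{[j]}$ instead. Thus, for a constant $\theta\in(0,1)$,
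$$
|K_t|_j\le C\bar h^{-1}\theta^{|i-j|},\qquad|\mathcal Kf|_j\le C\sum_l\theta^{|l-j|}[f]_l.\tag{A.4}
$$
Next, $\int K_tw=\langle K_t,1\rangle_\lambda=1$. By (A.4), at least half of this integral comes from an interval of length $C\bar h$. The Cauchy–Schwarz inequality gives $c/\bar h\le V(K_t,K_t)\le K(t,t)$, which proves (a).

The operator $\mathcal K$ reproduces polynomials of degree less than $m$. Subtracting $g_0(t)$ from $g_0$ and using (a) gives $\|b\|_\infty\to0$. If $g_0\in\mathcal H^m$, subtracting its Taylor polynomial at $t$ gives
$$
|b(t)|\le C\bar h^{m-1}\int e^{-c|s-t|/\bar h}|g_0^{(m)}(s)|\,ds .
$$
Young's inequality gives the $L_p$ bound. The Cauchy–Schwarz inequality and the absolute continuity of $\int(g_0^{(m)})^2$ give $\|b\|_\infty=o(\bar h^{m-1/2})$. ∎

### A.2 A deterministic locality inequality

For a finite signed measure $\xi$ and an interval $D$, put $\|\xi\|_D=|D|^{-1}\sup_t|\xi(D\cap[0,t])|$. Integration by parts gives
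$$
\Big|\int_Dv\,d\xi\Big|\le|D|\,\|\xi\|_D\Big(\sup_D|v|+\int_D|v'|\Big).\tag{A.5}
$$
A *block* is a union of cells obtained by repeatedly halving the list $I_1,\dots,I_L$. Given $\epsilon>0$, call a block $D$ *good* if $\|\xi\|_D\le\epsilon$, and *bad* otherwise.

Suppose that $\mathbb I$ is good. Starting from $\mathbb I$, split a block whenever both its halves are good. The final blocks are good and partition $\mathbb I$, and each is either a cell or has a bad half. If the final block containing $I_j$ has $\ell$ cells, put
$$
z_j=\begin{cases}\|\xi\|_{I_j}^2,&\ell=1,\\(\bar h/h)^{2m}\ell^{2m+1},&\ell\ge2,\end{cases}\qquad\quad\tau_j=\sum_i\frac{z_i}{(1+|i-j|)^{3/2}} .
$$

**Lemma 2.** *Assume (C2), and let $a$ be a measurable function with $a_0\le a\le1/a_0$, where $0<a_0\le1/2$. There are $\epsilon,C>0$, depending only on $a_0,m,k,A$, with the following property. If $\mathbb I$ is good, then*
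$$
F(v)=\int a\varphi(v)+\frac\lambda2J(v,v)-\int v\,d\xi
$$
*has a unique minimizer $u$ in $\Psi$, and $e_j(u)\le C(\tau_j+\tau_j^4)$ for every $j$.*

*Proof. Step 1: the linear term.* Let $v\in\Psi$, and let $D$ be a final block with $\ell$ cells. Write $z_D$ for the common value of $z_j$ on $D$, and $E_D=\sum_{I_j\subset D}e_j^-(v)$. We claim that
$$
\bar h^{-1}\Big|\int_Dv\,d\xi\Big|\le C\{\epsilon E_D+(z_DE_D)^{1/2}\}.
$$
For $\ell=1$, this follows from (A.5) and (A.3). For $\ell\ge2$, it follows from (A.5), (A.2), and the bounds
$$
\int_D|v|\le C\bar h\{E_D+(\ell E_D)^{1/2}\},\qquad\|v^{(m)}\|_{L_2(D)}^2\le\bar hE_D/\lambda .
$$
Choose $\epsilon$ small, apply the inequality of arithmetic and geometric means, and sum over $D$. We obtain
$$
\bar h^{-1}\Big|\int v\,d\xi\Big|\le\frac{a_0}2\sum_ie_i^-(v)+C\sum_{i:\ v\not\equiv0\text{ on }I_i}z_i.\tag{A.6}
$$
By (A.3), $F$ is therefore coercive. It is also continuous and strictly convex, so it has a unique minimizer $u$.

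*Step 2: a competitor.* Fix $j$. For $r\ge0$, let the $r$th *ring* $\mathcal R_r$ consist of the cell indices $i$ with $3r-1\le|i-j|\le3r+1$. Put
$$
H_r=\sum_{i\in\mathcal R_r}e_i(u),\qquad G_r=\sum_{s<r}H_s .
$$
For $r\ge1$, define
$$
\tilde u=u^{[j-3r]}+u-u^{[j+3r]},\qquad v=\tilde u-\varsigma(\chi_{j-3r}+\chi_{j+3r}),
$$
where $\varsigma$ is the supremum of $|\tilde u|$ on $I_{j-3r}\cup I_{j+3r}$. Here $u^{[i]}=0$ for $i<1$, $u^{[i]}=u$ for $i>L$, and terms involving nonexistent cells are omitted.

Then $v=0$ on the rings inside $\mathcal R_r$, and $v=u$ on the rings outside it. On $\mathcal R_r$, the downward shift ensures that $v\le\max(u,0)$, and hence $\varphi(v)\le\varphi(u)+v^2/2$. By Lemma 1 and (A.3),
$$
\sum_{i\in\mathcal R_r}\{e_i(v)+e_i^-(u-v)\}\le H_r+C\sum_{i\in\mathcal R_r}|u|_i^2\le C(H_r+H_r^2).
$$
The inequality $F(u)\le F(v)$ now gives
$$
a_0G_r\le C(H_r+H_r^2)+\bar h^{-1}\int(u-v)\,d\xi .
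$$
Apply (A.6) to $u-v$, and use $\sum_{|i-j|\le3r+1}z_i\le(5r)^{3/2}\tau_j$. For some constant $C_1\ge1$, we get
$$
G_r\le C_1(H_r+H_r^2+r^{3/2}\tau_j),\qquad r\ge1.\tag{A.7}
$$

*Step 3: choice of the ring.* Take any $\tau>10C_1\tau_j$. Let $r$ be the first positive integer with $H_r\le\tau r^{1/2}$. It exists because the rings are eventually empty. If $r\ge2$, then
$$
G_r\ge\tau\sum_{1\le s<r}s^{1/2}\ge\tau r^{3/2}/5 .
$$
By (A.7), $\tau r^{3/2}/10\le C_1(\tau r^{1/2}+\tau^2r)$, and so $r^{1/2}\le10C_1(1+\tau)$. This last bound also holds if $r=1$. Substituting it in (A.7) gives $e_j(u)\le G_r\le C(\tau+\tau^4)$. Let $\tau$ decrease to $10C_1\tau_j$. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 1.** *Step 1: two identities.* Put $g_*=\mathcal Kg_0=g_0+b$. For $v\in\Psi$, we have $\lambda J(g_*,v)=-V(b,v)$. It follows that $l_{n,\lambda}(g_*+v)=l_{n,\lambda}(g_*)-F(v)$, with
$$
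a=e^{g_*}S_n,\qquad d\xi=d\bar M-f\,dt,\qquad f=e^{g_0}S_n(e^b-1)-wb .
$$
Here $|f|\le C|b|$, so $\|f\|_\infty\to0$.

Whenever the estimator exists, put $U=\hat g_{n,\lambda}-g_0$. The score equation is
$$
\lambda J(\hat g_{n,\lambda},v)=\int v\,d\bar M-\int ve^{g_0}S_n(e^U-1),\qquad v\in\Psi .
$$
Hence $\langle R,v\rangle_\lambda=V(U,v)-\int ve^{g_0}S_n(e^U-1)$, that is,
$$
R=-\mathcal K\{\varphi(U)+(S_n/S-1)(e^U-1)\}.\tag{A.8}
$$

*Step 2: the noise.* Consider a martingale that starts at zero, has jumps bounded by one, and has predictable variation at most $y$. Its absolute value exceeds $x$ at some time with probability at most $2\exp\{-x^2/(2x+2y)\}$ (van de Geer, 1995, Lemma 2.1). Applied to the increments of $n\bar M$ on $D$, this gives
$$
P(\|\bar M\|_D>x)\le2\exp\{-cn|D|x^2/(1+x)\}.\tag{A.9}
$$
Also, $P(\eta>x)\le2e^{-2nx^2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Thus
$$
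\Omega_n=\{\eta\le S(1)/2,\ \|\bar M\|_{\mathbb I}\le\epsilon/2\}
$$
has probability at least $1-Ce^{-cn}$. On $\Omega_n$, Lemma 2 applies with a fixed $a_0$, and $\hat g_{n,\lambda}=g_*+u$.

Write $X_j\preceq a_j$ if, for each $p\ge1$, $E(|X_j|^p1_{\Omega_n})\le C_pa_j^p$ for all $j$ and all large $n$. By the Hölder and Minkowski inequalities, this relation is preserved by products and by sums with nonnegative weights. Put
$$
q_n=\nu^{-1/2}+\|b\|_\infty,\qquad\rho_j=\nu^{-1}+\sum_i(1+|i-j|)^{-3/2}[b^2]_i .
$$
Comparing cells with windows of radius $\bar h$ gives $\beta_n^2\asymp\bar h\sum_j[b^2]_j^2$. Therefore
$$
\rho_j\le Cq_n^2\to0,\qquad\rho_i\le(1+|i-j|)^{3/2}\rho_j,\qquad\bar h\sum_j\rho_j^2\asymp r_n^2.\tag{A.10}
$$
In particular, $\sum_i\theta^{|i-j|}\rho_i^s\le C_s\rho_j^s$ for $s>0$.

Let $\mu_j=\|\bar M\|_{I_j}$. By (A.3)–(A.5), $\sup_{I_j}|Z|\le C\sum_i\theta^{|i-j|}\mu_i$. Hence (A.9) gives
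$$
E\mu_j^p+E\sup_{I_j}|Z|^p\le C_p\nu^{-p/2}.\tag{A.11}
$$
The cell $I_j$ lies in a final block of $\ell\ge2$ cells only if one half of its ancestor of that size is bad. By (A.9), this has probability at most $4e^{-c\nu\ell}$. Condition (C3) implies
$$
(\bar h/h)^{2mp}\sum_{\ell\ge2}\ell^{(2m+1)p}e^{-c\nu\ell}\le C_p\nu^{-p}.
$$
Since $\|\xi\|_{I_j}^2\le2\mu_j^2+C[b^2]_j$, we obtain $z_j\preceq\nu^{-1}+[b^2]_j$. Thus $\tau_j\preceq\rho_j$, and Lemma 2 gives $e_j(u)\preceq\rho_j$.

*Step 3: the expansion.* We have $U=u+b$ and, by (A.1),
$$
\varphi(U)=e^b\varphi(u)+\varphi(b)+(e^b-1)u\le C\{\varphi(u)+b^2\}.
$$
Together with (A.3), this yields
$$
[\varphi(U)]_j+[U^2]_j\preceq\rho_j,\qquad\sup_{I_j}|U|\preceq q_n.\tag{A.12}
$$
Furthermore,
$$
[(S_n/S-1)(e^U-1)]_j\le C\eta\{[\varphi(U)]_j+[\varphi(U)]_j^{1/2}\}\preceq(\rho_j/n)^{1/2}\le\bar h^{1/2}\rho_j .
$$
By (A.8) and (A.4), $|R|_j\preceq\rho_j$. This proves (iii).

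Next, $|\varphi(x)-x^2/2|\le C|x|\{x^2+\varphi(x)\}$ and $U^2-(b+Z)^2=R(2U-R)$. A second application of (A.4) gives
$$
\big|R+\tfrac12\mathcal K\{(b+Z)^2\}\big|_j\preceq(q_n+\bar h^{1/2})\rho_j.\tag{A.13}
$$
Squaring and summing proves (i), by (A.3) and (A.10).

For (iv), apply a union bound to (A.9). With probability tending to one, all of the $2L-1$ blocks are good, and $\max_j\mu_j^2=O_p\{\log(1/\bar h)/\nu\}$. By Lemma 2, $\max_j[\varphi(U)]_j$ has the order stated in (iv). By (A.8), $\|R\|_\infty\le C(\max_j[\varphi(U)]_j+\eta^2)$, and (iv) follows.

*Step 4: the order of $\alpha_n^*$.* Let $X=(b+Z)^2$ and $Q=\|\mathcal KX\|_\lambda^2$. By (A.4) and (A.11), $EQ\le Cr_n^2$.

For the lower bound, note that $EZ(t)=0$ and $EZ(t)^2=V(K_t,K_t)/n\ge c/\nu$. The function $v=\sum_j(\nu^{-1}+[b^2]_j)\chi_j$ is nonnegative, and $\|v\|_\lambda\le Cr_n$. Therefore
$$
Cr_n(EQ)^{1/2}\ge E\langle\mathcal KX,v\rangle_\lambda=V(b^2+EZ^2,v)\ge c\bar h\sum_j(\nu^{-1}+[b^2]_j)^2\ge cr_n^2 .
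$$

*Step 5: concentration.* Put $\zeta_i=\int K_t\,dM_i(t)$, $Z'=Z-\zeta_1/n$, and $\bar\zeta_j=\sup_{I_j}|\zeta_1|$. By (A.4), $\bar\zeta_j\le C\{1+\bar h^{-1}\sum_i\theta^{|i-j|}\int_{I_i}dN_1\}$. Hence
$$
\bar\zeta_j\le C/\bar h,\qquad E\bar\zeta_j\le C,\qquad\bar h\sum_j\bar\zeta_j\le C .
$$
Define $X'$ and $Q'$ with $Z'$ in place of $Z$. Then $Q-Q'=V\{X-X',\mathcal K(X+X')\}$, so
$$
|Q-Q'|\le\frac{C\bar h}n\sum_j\bar\zeta_jW_j,\qquad W_j=([b+Z']_j+\nu^{-1})\sum_i\theta^{|i-j|}([X']_i+\nu^{-2}).
$$
The $W_j$ are independent of the first observation, and $EW_j^2\le C\rho_j^3$.

Since $Q$ is symmetric in the observations and $Q'$ does not involve the first, the inequality of Efron and Stein (1981) gives $\operatorname{Var}Q\le nE(Q-Q')^2$. By the Cauchy–Schwarz inequality with weights $\bar h\bar\zeta_j$,
$$
\operatorname{Var}Q\le\frac{C\bar h}n\sum_jEW_j^2.\tag{A.14}
$$
Now $\max_j\rho_j\le C\bar h^{-1/2}r_n$ and $n^{-1}\le\bar hr_n$. Thus $\operatorname{Var}Q\le C\bar h^{1/2}r_n^4$, and $Q/EQ\to1$ in probability. With (i), this proves (ii). ∎

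**Proof of Theorem 2.** By (A.4) and (A.11),
$$
E\|\mathcal K(b^2+2bZ)\|_\lambda^2\le C(\beta_n^2+\beta_n/\nu)=o(\nu^{-2}).
$$
It therefore suffices to evaluate
$$
E\|\mathcal K(Z^2)\|_\lambda^2=\iint w(s)w(t)K(s,t)E\{Z(s)^2Z(t)^2\}\,ds\,dt .
$$
Let $\sigma(s,t)=V(K_s,K_t)/n$ be the covariance function of $Z$. Since $E\zeta_1(t)^4\le Ch^{-3}$,
$$
E\{Z(s)^2Z(t)^2\}=\sigma(s,s)\sigma(t,t)+2\sigma(s,t)^2+O(\nu^{-3}).
$$

Because $S$ is monotone, $w$ is continuous at almost every $t\in(0,1)$. Fix such a $t$, and let $h_t=hw(t)^{-1/(2m)}$ be Silverman's local bandwidth. For fixed $y$, put $k_n(x)=w(t)h_tK(t+h_ty,t+h_tx)$. These functions have bounded Sobolev norms of order $m$ on intervals that exhaust $\mathbb R$. For smooth, compactly supported $v$ and large $n$, the reproducing property reads
$$
\int\frac{w(t+h_tx)}{w(t)}k_n(x)v(x)\,dx+\int k_n^{(m)}v^{(m)}=v(y).
$$
By the Fourier transform, the only possible weak limit of $k_n$ is $\kappa_1(\cdot-y)$. By compact embedding, $k_n$ converges to it locally uniformly.

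Proposition 1(a) supplies an integrable envelope. Since $\kappa_2=\kappa_1*\kappa_1$, it follows that
$$
nw(t)h_t\,\sigma(t+h_ty,t+h_tx)\to\kappa_2(x-y).
$$
Dominated convergence, first in $x$ and then in $t$, gives
$$
\nu^2E\|\mathcal K(Z^2)\|_\lambda^2\to\Gamma\Big\{\kappa_2(0)^2+2\int\kappa_1\kappa_2^2\Big\}.\tag{A.15}
$$
Theorem 1(ii) now gives the stated limit. For $m=1$, we have $\kappa_1(x)=e^{-|x|}/2$ and $\kappa_2(x)=(1+|x|)e^{-|x|}/4$. Hence $\kappa_2(0)^2=1/16$ and $\int\kappa_1\kappa_2^2=17/432$. ∎

The derivation of (A.15) does not use the bias condition. The same argument, together with $EZ(t)^3=n^{-2}\{\int K_t^3w+O(1/h)\}$, shows that
$$
\nu^2E\int wZ^3\to\Gamma\int\kappa_1^3,\qquad\nu^2E\int wZ^4\to3\Gamma\kappa_2(0)^2.\tag{A.16}
$$

**Proof of Theorem 3.** Divide $\mathbb I$ into intervals of length $d=1/\lceil1/(\varepsilon h)\rceil$, where $\varepsilon>0$ is fixed, and discard the first and the last. Call an interval *empty* if it contains no uncensored observation. Each is empty with probability at least $e^{-Cnd}$. The indicators are negatively correlated, because $(1-p-p')^n\le(1-p)^n(1-p')^n$.

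By Chebyshev's inequality, the following hold with probability tending to one. If $nh=O(1)$, a fixed positive fraction of the intervals are empty. If $nh=O\{\log(1/h)\}$ and $\varepsilon$ is so small that $e^{-Cnd}\ge h^{1/2}$, at least one is empty.

Suppose that the estimator exists and that $\eta$ is small. Let $D$ be empty, with left endpoint $t_D$. Let $\chi\ge0$ be a fixed smooth bump, rescaled to have support in $D$. Then $\lambda\|\chi^{(2m)}\|_\infty\le C$. The score equation and integration by parts give
$$
\int\chi e^{g_0}S_ne^U=(-1)^{m+1}\lambda\int\{U+g_0-g_0(t_D)\}\chi^{(2m)} .
$$
By the uniform continuity of $g_0$, it follows that $cd\le C\int_D(|e^U-1|+|U|)+o(d)$. Then (A.1) gives $\int_D\varphi(U)\ge cd$. In particular, $\|U\|_\infty\ge c$.

For nonnegative $v\in\mathcal H^m$, (A.8) and (A.1) imply
$$
-\langle R,v\rangle_\lambda\ge\int v\{c\varphi(U)-C\eta^2\}.
$$
In the first case, take $v=1$ to get $\|R\|_\lambda\ge c$. In the second, take a rescaled smooth bump that equals one on an empty $D$ and is supported in $D$ and its two neighbors. Integration by parts gives $|\langle R,v\rangle_\lambda|\le Cd\|R\|_\infty$, and so $\|R\|_\infty\ge c$.

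The equivalences follow from Theorem 1 and from these bounds applied along subsequences. ∎

**Proof of Corollary 1.** The variable $Z(t_0)$ has variance $V(K_{t_0},K_{t_0})/n\asymp\nu^{-1}$. It is a sum of independent centered terms bounded by $C/\nu$, so Lindeberg's condition holds. By Theorem 1(iii), $R(t_0)=o_p(\nu^{-1/2})$. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4.** Let $K_0=K(t_0,t_0)$ and $s_x=x(nK_0)^{-1/2}$, for $x$ in a fixed compact interval. Define
$$
\phi(x)=n\max_{g\in\Psi}\big[l_{n,\lambda}(g)+s_x\{g(t_0)-\omega_0\}\big],
$$
and let $\hat g_x$ be the maximizer.

The added term amounts to adding a point mass $s_x$ at $t_0$ to $d\bar M$. This changes $Z$ by $s_xK_{t_0}$, and changes $\|\bar M\|_D$ by $O(\nu^{-1/2})$, uniformly over blocks. Thus all the $\hat g_x$ exist on $\Omega_n$, and the proof of Theorem 1(iii) applies to each of them. For fixed $x$,
$$
\psi_n(x):=(n/K_0)^{1/2}\{\hat g_x(t_0)-\omega_0\}=\Theta_n+x+o_p(1),\qquad\Theta_n=(n/K_0)^{1/2}Z(t_0).
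$$

The function $\psi_n$ is a subgradient of the convex function $\phi$, and so is nondecreasing. The expansion is therefore uniform on compact sets. Moreover, $\psi_n$ is continuous: the $\hat g_x$ are bounded in $\mathcal H^m$ by (A.6), their weak limits are maximizers, and the maximizers are unique.

Since $\Theta_n=O_p(1)$, with probability tending to one $\psi_n$ vanishes at some $x^*=-\Theta_n+o_p(1)$. Then $\hat g_{x^*}$ is the constrained maximizer, and
$$
-2n\,\mathrm{LRT}_{n,\lambda}=2\{\phi(0)-\phi(x^*)\}=2\int_{x^*}^0\psi_n=\Theta_n^2+o_p(1).
$$
Finally, $c_n\asymp1$, and $\Theta_n/c_n^{1/2}\xrightarrow{d} N(0,1)$ as in Corollary 1. ∎

**Proof of Theorem 5.** *Step 1: the expansion.* By compact embedding, there is a $V$-orthonormal basis $(\phi_j)$ that diagonalizes $J$, with eigenvalues $\gamma_j\ge0$. By dominated convergence,
$$
V(b,b)=\sum_j\Big(\frac{\lambda\gamma_j}{1+\lambda\gamma_j}\Big)^2V(g_0,\phi_j)^2\le\lambda\sum_j\min(1,\lambda\gamma_j)\,\gamma_jV(g_0,\phi_j)^2=o(\lambda).
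$$
Since $\nu\lambda=O(1)$, we have $V(b,b)=o(1/\nu)$ and $h\sum_j\rho_j=O(1/\nu)$. Also, $\|b\|_\infty=o(h^{1/2})$.

Put $\varepsilon_n=\nu^{-2}+h^{1/2}\nu^{-1}$, so that $n\varepsilon_n=(nh^2)^{-1}+h^{-1/2}$. A direct calculation gives
$$
-2\,\mathrm{PLRT}_{n,\lambda}=\|b+Z\|_\lambda^2-\|R\|_\lambda^2-\int w\{2\varphi(U)-U^2\}-2\int e^{g_0}(S_n-S)\varphi(U).
$$
By (A.12), the last term is $O_p(n^{-1/2}\nu^{-1})=o_p(\varepsilon_n)$. For the preceding term, use
$$
|2\varphi(x)-x^2-x^3/3-x^4/12|\le C|x|^3\{x^2+\varphi(x)\},
$$
and expand $U^3$ and $U^4$ with $U=b+Z+R$.

Each monomial containing $b$ has cell averages $\preceq\|b\|_\infty\rho_j$. The Taylor error and the remaining monomials, other than $Z^3$, $Z^2R$, and $Z^4$, have cell averages $\preceq q_n^3\rho_j$. These terms contribute $O_p\{(\|b\|_\infty+q_n^3)/\nu\}=o_p(\varepsilon_n)$ in total.

Next,
$$
-\|R\|_\lambda^2-V(Z^2,R)=\tfrac14\|\mathcal K(Z^2)\|_\lambda^2-\|R+\tfrac12\mathcal K(Z^2)\|_\lambda^2 .
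$$
By (A.13) and (A.4), $|R+\frac12\mathcal K(Z^2)|_j\preceq(q_n+h^{1/2})\rho_j+\|b\|_\infty\rho_j^{1/2}$. The last squared norm is thus $O_p(\nu^{-3}+h/\nu)=o_p(\varepsilon_n)$. We arrive at
$$
-2\,\mathrm{PLRT}_{n,\lambda}=\|b+Z\|_\lambda^2+\tfrac14\|\mathcal K(Z^2)\|_\lambda^2-\tfrac13\int wZ^3-\tfrac1{12}\int wZ^4+o_p(\varepsilon_n).
$$

The argument for (A.14), with $b$ replaced by zero, gives $\operatorname{Var}\|\mathcal K(Z^2)\|_\lambda^2=O(h^{1/2}\nu^{-4})$. With $W_j=(\sup_{I_j}|Z'|+\nu^{-1})^{p-1}$, it gives $\operatorname{Var}\int wZ^p=O(h\nu^{-p})$ for $p=3,4$. All three variances are $o(\varepsilon_n^2)$. By (A.15) and (A.16),
$$
-2\,\mathrm{PLRT}_{n,\lambda}=\|b+Z\|_\lambda^2+B_m\Gamma\nu^{-2}+o_p(\varepsilon_n).
$$

*Step 2: the quadratic term.* Write
$$
n\|b+Z\|_\lambda^2=n\|b\|_\lambda^2+2n\int b\,d\bar M+\frac1n\sum_i\|\zeta_i\|_\lambda^2+\frac2n\sum_{i<j}\langle\zeta_i,\zeta_j\rangle_\lambda .
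$$
The second term is centered, with variance $4nV(b,b)=o(1/h)$. Since $\|\zeta_i\|_\lambda^2\le C/h$, the third has mean $d_1$ and variance $O\{(nh^2)^{-1}\}=o(1/h)$.

For the fourth, we use Theorem 1 of Hall (1984). Let $H$ be a symmetric degenerate kernel, and put $G(u,v)=E\{H(\zeta_1,u)H(\zeta_1,v)\}$. If $EG^2+n^{-1}EH^4=o\{(EH^2)^2\}$, with all kernels evaluated at $(\zeta_1,\zeta_2)$, then $\sum_{i<j}H(\zeta_i,\zeta_j)$ is asymptotically normal with mean zero and variance $n^2EH^2/2$.

Here $H(u,v)=\langle u,v\rangle_\lambda$ and $G=V$. Thus $EH^2=d_2\asymp1/h$ and $EH^4\le Ch^{-2}d_2$. Also, $EG^2=EV(\mathcal K\zeta_1,\mathcal K\zeta_1)\le d_2$, because $\mathcal K$ is a contraction for $V$. Hall's condition holds since $h\to0$ and $nh\to\infty$. This proves the expansion in the theorem.

*Step 3: the sign of $B_m$.* Taking Fourier transforms shows that $\kappa_1-\kappa_2=(x\kappa_1)'/(2m)$. Integration by parts then gives $\int\kappa_1^2(\kappa_1-\kappa_2)=(3m)^{-1}\int\kappa_1^3$. Hence
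$$
B_m=\Big(\frac16-\frac1{3m}\Big)\int\kappa_1^3+\frac12\int\kappa_1(\kappa_1-\kappa_2)^2 .
$$
Both integrals are positive, because the Fourier transforms of $\kappa_1$ and $\kappa_1-\kappa_2$ are positive almost everywhere. So $B_m>0$ for $m\ge2$. For $m=1$, direct calculation gives $B_1=17/864-1/36=-7/864$.

After division by $(2d_2)^{1/2}$, the correction term therefore has exact order $(nh^{3/2})^{-1}$. The equivalence follows. ∎

## References

Calderón, A. P. and Zygmund, A. (1952). On the existence of certain singular integrals. *Acta Math.* **88**, 85–139.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18**, 1676–1695.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

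Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

Hao, M., Lin, Y., Liu, K. and Zhao, X. (2022). Penalized nonparametric likelihood-based inference for current status data model. *Electron. J. Statist.* **16**, 3099–3134.

Hao, M., Lin, Y. and Zhao, X. (2020). Nonparametric inference for right-censored data using smoothing splines. *Statist. Sinica* **30**, 153–173.

Hao, M., Liu, K., Xu, W. and Zhao, X. (2021). Semiparametric inference for the functional Cox model. *J. Amer. Statist. Assoc.* **116**, 1319–1329.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23**, 1175–1197.

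O'Sullivan, F. (1988). Fast computation of fully automated log-density and log-hazard estimators. *SIAM J. Sci. Statist. Comput.* **9**, 363–379.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12**, 898–916.

Spokoiny, V. (2026). Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, revised version.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.

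Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5**, 299–308.
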